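# Minimax Bias Recovery for Categorical Backups in Average-Reward Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In average-reward distributional reinforcement learning, categorical laws should carry the scalar bias in their means. Kaya, Pourghani, Gupta and Hashemi bound the error of these means by $O(M^{-1}+d^{-1})$ for $d$ atoms in $[-M,M]$. We determine how far this bound can be improved. For the categorical projection, no choice of grid improves its order. We then allow every backup that moves mass between atoms by a reward-dependent stochastic matrix, and every readout that is as stable as the mean. For mixing time $\tau$, the minimax error is of order $\tau/\sum_{j<d}(x^j/j!)$ with $x=\Theta(M/\tau)$. Each atom therefore gains exactly one power of $M$, until the error reaches $\tau e^{-\Theta(M/\tau)}$. The upper bound comes from replacing clipping by a few *guard atoms*. The resulting backup is non-expansive in the Cramér metric and agrees with the categorical backup away from the endpoints. Its temporal-difference recursion recovers the bias to the same accuracy from raw rewards, without estimating the gain.

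## 1 Introduction

Discounted distributional reinforcement learning (DRL) loses nothing on the mean by using a finite grid. Returns are bounded, the grid can cover them, and the categorical projection then preserves expectations [2, 3, 4]. Without discounting, sums of gain-centered rewards generally leave every bounded interval. A categorical method must decide what to do with the mass that reaches the edge of its grid, and this decision perturbs the bias.

Kaya et al. [1] develop categorical policy evaluation in this setting and clip such mass at the endpoints. For a uniform grid of $d$ atoms in $[-M,M]$, they show that the means of every fixed point match the bias, modulo constants, up to $O(M^{-1}+d^{-1})$ [1, Proposition 10]. This error could come from the analysis, the grid, the clipping rule, or the use of finitely many atoms.

We separate these causes by optimizing over the backup and over the statistic used to read off the bias. Write
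$$\exp_N(x):=\sum_{j=0}^N \frac{x^j}{j!}.$$
Our main result is that the best worst-case error $\mathcal E(M,d,\tau)$ over processes with mixing time at most $\tau$ satisfies
$$\frac{\tau}{16\,\exp_{d-1}(48M/\tau)}\;\le\;\mathcal E(M,d,\tau)\;\le\;\frac{11\,\tau}{\exp_{d-1}\bigl(M/(22\tau)\bigr)} \tag{1}$$
for all $M>0$, $d\ge1$ and $\tau\ge2$. At constant mixing time, clipping needs $M,d=\Omega(1/\varepsilon)$ to reach accuracy $\varepsilon$. By (1), $M,d=O(\log(1/\varepsilon))$ suffice, and logarithmic width is necessary.

**Contributions.**

1. We prove that the categorical projection has mean error $\Omega(M^{-1}+d^{-1})$ on every grid, uniform or not, for a single two-state process.
2. We prove the lower bound in (1). It covers nonlinear readouts and assumes no regularity of the backup. We also show that every backup on finitely many atoms assigns identical laws to two states with different biases in some process.
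3. We construct a guarded backup that gives the upper bound in (1). It retains the non-expansiveness and the stopped-return interpretation established in [1], and its guarantee holds for every centering constant.

## 2 Related work

The closest work is [1], whose setting, operator and sampled recursions we adopt. We know of no earlier improvement of its mean-error bound, and of no lower bound for it. Rojas and Lee [5] study average-reward DRL with quantiles, mainly for the per-step reward law. Chang et al. [6] address truncation in categorical critics by learning the support. The minimax bounds of Kaya and Hashemi [7] concern sample complexity in discounted and fixed-horizon problems, whereas the error studied here persists with unlimited data. In this respect our question resembles estimation by finite probabilistic automata [8].

Several ingredients have precedents. A loss of order one over the width is known for driftless processes reflected at two barriers [9], and our proof for clipping uses a discrete Tanaka formula. The general lower bound reduces a polynomial modulo a characteristic polynomial, a device from Turán's power-sum method [10]. The guard atoms offset random resets by enlarging the surviving values, as unbiased truncation estimators do [11]. Gaining one order of accuracy per stage parallels the expansion in the discount factor of Tang et al. [12]. For scalar discounted values, it is known that wrong centering only adds a constant [13]. Our convergence result applies the theorem of Blaser and Zhang [14] in the same way as [1].

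## 3 Preliminaries

Fixing a policy gives a Markov reward process on a finite set $\mathcal S$. Its transition matrix $P$ is irreducible and aperiodic with stationary law $\mu$, and its transition rewards $R_{ij}\in[0,1]$ take finitely many values. Let $r_i:=\sum_jP_{ij}\mathbb E[R_{ij}]$. The gain is $\bar r:=\mu^\top r$, and the bias is any solution of
$$v=r-\bar r\mathbf 1+Pv.$$
Since $v$ is defined modulo constants, we measure errors in the span
$$\operatorname{sp}(x):=\max_ix_i-\min_ix_i=2\inf_c\|x-c\mathbf 1\|_\infty .$$

Let $\operatorname{TV}(u,u'):=\frac12\|u-u'\|_1$. The Dobrushin coefficient $\delta(Q):=\max_{i,j}\operatorname{TV}(Q_{i\cdot},Q_{j\cdot})$ of a stochastic matrix is submultiplicative and satisfies $\operatorname{sp}(Qx)\le\delta(Q)\operatorname{sp}(x)$ [15]. We measure mixing by
$$\tau(P):=\sum_{t\ge0}\delta(P^t),$$
which is finite and equals the usual mixing time up to universal factors. Let $\mathfrak M_\tau$ be the class of processes with $\tau(P)\le\tau$.

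Elements of the simplex $\Delta_d$ are row vectors. On a grid $\Theta=\{\theta_1<\dots<\theta_d\}$, put $w_k:=\theta_{k+1}-\theta_k$ and $\bar F_k(u):=\sum_{l>k}u_l$. The mean and the Cramér metric are
$$m(u)=\theta_1+\sum_{k<d}w_k\bar F_k(u),\qquad \ell_{\mathrm C}(u,u')^2=\sum_{k<d}w_k\bigl(\bar F_k(u)-\bar F_k(u')\bigr)^2. \tag{2}$$
For families $p\in\Delta_d^{\mathcal S}$, functionals such as $m$ act statewise, and $\ell_{\mathrm C,\infty}$ is the maximum of $\ell_{\mathrm C}$ over states.

**Definition 1.** A *backup* on $d$ atoms is a family $L=(L_b)_{b\in[-1,1]}$ of $d\times d$ stochastic matrices. For a centering constant $g\in[0,1]$, its operator on $\Delta_d^{\mathcal S}$ is
$$\mathcal G^L_g(p)_i:=\sum_jP_{ij}\,\mathbb E\bigl[p_jL_{R_{ij}-g}\bigr].$$
We write $\mathcal G^L:=\mathcal G^L_{\bar r}$.

Each such operator has a fixed point by Brouwer's theorem. The *categorical backup* $L^{\mathrm C}$ has $k$th row $\Pi^\Theta_{\mathrm C}\delta_{\theta_k+b}$. Here $\Pi^\Theta_{\mathrm C}$ clips a point to $[\theta_1,\theta_d]$ and then splits it between the neighboring atoms so as to preserve its mean. The operator $\mathcal G^{L^{\mathrm C}}$ is the one studied in [1].

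**Definition 2.** A *readout* $\psi:\Delta_d\to\mathbb R$ is *$M$-stable* if $|\psi(u)-\psi(u')|\le2M\operatorname{TV}(u,u')$ for all $u,u'$. The *minimax error* is
$$\mathcal E(M,d,\tau):=\inf_{L,\psi}\ \sup_{\mathfrak M_\tau}\ \sup_{p\in\operatorname{fix}(\mathcal G^L)}\operatorname{sp}\bigl(\psi(p)-v\bigr),$$
where $L$ has at most $d$ atoms and $\psi$ is $M$-stable.

On any grid in $[-M,M]$, the mean is $M$-stable. So is every functional that is $1$-Lipschitz in $W_1$, and CVaR with tail mass $\alpha$ is $(M/\alpha)$-stable.

## 4 Limits of categorical bias recovery

We first keep the categorical backup and vary the grid.

**Proposition 3 (Clipping error on every grid).** *Consider the two-state process with all transition probabilities $\frac12$ and state rewards $1$ and $0$. Let $M\ge1$. For every grid of $d$ atoms in $[-M,M]$, every fixed point $p$ of $\mathcal G^{L^{\mathrm C}}$ satisfies*
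$$\operatorname{sp}\bigl(m(p)-v\bigr)\ge\max\Bigl\{\frac1d,\ \frac1{18M}\Bigr\}.$$

The order obtained in [1] is thus sharp for their operator, and better means require a different backup.

### 4.1 Arbitrary backups and readouts

The next theorem limits what any such change can achieve.

**Theorem 4 (Lower bound).** *Let $M>0$ and $\tau\ge2$, and let $L$ be any backup on $d$ atoms. There is a process in $\mathfrak M_\tau$ with $d+3$ states, two of them labeled $+$ and $-$, such that every $p\in\operatorname{fix}(\mathcal G^L)$ satisfies*
$$v_+-v_-\;\ge\;2M\operatorname{TV}(p_+,p_-)+\frac{\tau}{16\exp_{d-1}(48M/\tau)}. \tag{3}$$
*The process has $\mu_{\min}\ge1/(2\tau(d+2))$.*

An $M$-stable readout separates the two states by at most the first term in (3), so its error is at least the second. This remains true if the readout is chosen after seeing the process and the fixed point.

*Proof sketch.* We build a ladder of states with a common reward. Successive differences of their laws are $2^{-k}p_0(A-I)A^k$ for a stochastic matrix $A$, while successive differences of their biases are $2^{-k}\tau/4$. Rescaling and summing $T$ of these gives a change of at most $1$ in total variation and a change of $T\tau/4$ in bias. For $T\approx16M/\tau$, no stable readout can reconcile the two. By the Cayley–Hamilton theorem, the same sum can be formed from the first $d$ rungs, with coefficients bounded by a truncated exponential. The states $+$ and $-$ realize the positive and negative parts of this combination. ∎

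The same construction rules out exact recovery by any statewise readout, stable or not.

**Proposition 5 (Identical laws with different biases).** *For every $\tau\ge2$ and every backup $L$ on $d$ atoms, some process in $\mathfrak M_\tau$ with $d+3$ states has $v_+>v_-$, although $p_+=p_-$ for every $p\in\operatorname{fix}(\mathcal G^L)$. For the categorical backup on any grid of $d\ge2$ atoms in $[-M,M]$, the process can be chosen so that*
$$v_+-v_-\ge\frac\tau8\Bigl(3+\frac{24M}{\tau(d-1)}\Bigr)^{-(d-1)}.$$

Nonnegativity of the backup is essential. With signed weights, linear extrapolation on two atoms would reproduce the scalar Poisson equation exactly. Appendix A contains the proofs for this section.

## 5 A guarded categorical backup

Clipping removes an amount of mean that depends on the most recent rewards, and hence on the state. A loss that is the same in every state would be harmless, because the bias is defined modulo constants. We therefore delay the loss until it is almost independent of the state.

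**Definition 6.** Fix any grid $\Theta=\{\theta_1<\dots<\theta_d\}$, called the *core*, an integer $n\ge1$, and a length $D\ge3n$. The extended grid $\bar\Theta$ consists of $\Theta$ and the $2n$ *guard atoms*
$$y_j^+:=\theta_d+D\Bigl(1+\frac{j-1}n\Bigr),\qquad y_j^-:=\theta_1-D\Bigl(1+\frac{j-1}n\Bigr),\qquad 1\le j\le n.$$
Let $q_j:=(n+2j-2)/D$ for $j<n$, and let $q_n:=0$. The *guarded backup* $L_b$ has the following rows.

- A core atom $x$ is sent to $\Pi^{\bar\Theta}_{\mathrm C}\delta_{x+b}$.
- The atom $y_j^+$ is sent to
$$\frac{1-b}{D}\,\delta_{\theta_d}+\frac{1+b}{D}\,\delta_{y_1^+}+q_j\,\delta_{y_{j+1}^+}+\Bigl(1-\frac2D-q_j\Bigr)\delta_{y_j^+}, \tag{4}$$
where the third term is absent for $j=n$.
- The atom $y_j^-$ follows (4) with $(\theta_d,y^+,b)$ replaced by $(\theta_1,y^-,-b)$.

The weights are nonnegative because $D\ge3n$. The first two terms of (4) reset the mass toward the core and carry the reward. The third restores the mean lost in the reset. Let $\varsigma$ be the smallest gap of $\bar\Theta$, and let $W<\theta_d-\theta_1+4D$ be its width.

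**Proposition 7 (Non-expansiveness).** *For all laws $u,u'$ on $\bar\Theta$ and all $b,b'\in[-1,1]$, the guarded backup satisfies*
$$\ell_{\mathrm C}(uL_b,u'L_{b'})\le\ell_{\mathrm C}(u,u')+\varsigma^{-1/2}|b-b'|.$$
*In particular, every $\mathcal G^L_g$ is non-expansive in $\ell_{\mathrm C,\infty}$.*

This is the inequality that [1] proves for the categorical backup and uses in its stochastic approximation analysis.

**Theorem 8 (Mean recovery with guard atoms).** *Let $L$ be the guarded backup, let the process lie in $\mathfrak M_\tau$, and let $g\in[0,1]$ be arbitrary. Every $p\in\operatorname{fix}(\mathcal G_g^L)$ satisfies*
$$\operatorname{sp}\bigl(m(p)-v\bigr)\le5\tau\Bigl(\frac{2n\tau}D\Bigr)^n. \tag{5}$$
*If $D\ge6n\tau$, then every family $p$ of laws on $\bar\Theta$ satisfies*
$$\operatorname{sp}\bigl(m(p)-v\bigr)\le5\tau\Bigl(\frac{2n\tau}D\Bigr)^n+\tau\bigl(24\tau+2\sqrt W\bigr)\,\ell_{\mathrm C,\infty}\bigl(p,\mathcal G^L_g(p)\bigr). \tag{6}$$

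*Proof sketch.* Every row adds exactly $b$ to the mean, except for the two outermost rows, whose defect does not depend on $b$. The error is therefore governed by how much the mass on $y_n^\pm$ varies across states. Mass reaches $y_{j+1}^\pm$ only from $y_j^\pm$, at the reward-independent rate $q_j$. Each such stage multiplies the variation across states by at most $\tau q_j$. The centering constant enters the equation for the means only through a constant vector. ∎

The backup does not use $\tau$, and (5) does not depend on the core. On the process of Proposition 3, where $\tau(P)=1$, twenty guard atoms with $D=100$ give an error below $10^{-6}$. Clipping needs at least $10^6$ atoms to do the same.

The core remains available for distributional information. Suppose $0\in\Theta$, and let $p^0$ equal $\delta_0$ in every state. Kaya et al. show that
$$p^L_\gamma:=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}(\mathcal G^L)^t(p^0),\qquad 0<\gamma<1,$$
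approximates the law of the geometrically stopped differential return when $L=L^{\mathrm C}$. Guard atoms change this approximation by an amount that is exponentially small in the core width.

**Proposition 9 (Stopped returns).** *Let the core be $\{-M,-M+h,\dots,M\}\ni0$ with $M\ge1$. Let $L$ be the guarded backup and $L^{\mathrm C}$ the categorical backup on the core. Then, in every state $i$,*
$$\operatorname{TV}\bigl((p^L_\gamma)_i,(p_\gamma^{L^{\mathrm C}})_i\bigr)\le\gamma^{(M-1)/(1+h)}.$$

### 5.1 The minimax error

If only the means matter, the core can be a single atom. Since Theorem 8 does not require correct centering, we can also make all shifts nonnegative and discard the lower guard atoms. This leaves $n+1$ atoms for $n$ powers of the width, which matches Theorem 4.

**Theorem 10 (Minimax bias recovery).** *The bounds (1) hold for all $M>0$, $d\ge1$ and $\tau\ge2$. The upper bound is achieved by the mean of a Cramér non-expansive backup with atoms in $[-M,M]$. In particular, with $N:=d-1$,*
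$$\frac{\tau}{16}\Bigl(\frac{N\tau}{48eM}\Bigr)^N\le\mathcal E(M,d,\tau)\le10\,\tau\Bigl(\frac{4N\tau}M\Bigr)^N\qquad\text{if }1\le N\le M/\tau,$$
$$\frac\tau{16}\,e^{-48M/\tau}\le\mathcal E(M,d,\tau)\le22\,\tau\,e^{-M/(22\tau)}\qquad\text{if }N\ge M/\tau.$$

For fixed $d$ and $\tau$, the optimal error is therefore $\Theta(M^{-(d-1)})$ as $M\to\infty$, whereas the clipping error stays at least $1/d$. Appendix B proves the results of this section.

## 6 A recursion that does not need the gain

Let $Y_k=(S_k,R_k,S_{k+1})$ be the transitions along one trajectory. Let $H_g(p,(s,r,s'))$ replace block $s$ of $p$ by $p_{s'}L_{r-g}$ and keep the other blocks. With the guarded backup, the temporal-difference recursion of [1] becomes
$$p_{k+1}=p_k+\alpha_k\bigl(H_{g_k}(p_k,Y_k)-p_k\bigr), \tag{7}$$
where $k$ now indexes iterations.

**Theorem 11 (Guarded recursion convergence).** *Let the process lie in $\mathfrak M_\tau$, let $D\ge6n\tau$, and let $\alpha_k=(k+2)^{-a}$ with $\frac45<a<1$. Starting from $g_0\in[0,1]$, either keep $g_k$ constant or set $g_{k+1}=g_k+\alpha_k(R_k-g_k)$. In both cases, (7) converges almost surely to a family satisfying (5), and*
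$$\mathbb E\operatorname{sp}\bigl(m(p_k)-v\bigr)\le5\tau\Bigl(\frac{2n\tau}D\Bigr)^n+Ck^{-(1-a)/2},\qquad k\ge1,$$
*where $C$ may depend on the process, the grid, the initialization and $a$, but not on $k$.*

The choice $g_k\equiv0$ uses raw rewards. Under clipping, this choice drives all mass to the top atom and erases the bias, as the ablation in [1] shows. With guard atoms, correct centering is still needed to interpret the laws as differential returns, but the guarantee for their means holds without it. The proof is in Appendix C.

## 7 Conclusion

The $M^{-1}+d^{-1}$ mean error of average-reward categorical evaluation is caused by clipping, and no grid removes it. The error forced by finitely many atoms is much smaller and is given by (1). Guard atoms achieve it within the non-expansive framework of [1].

The constants inside the truncated exponentials in (1) do not match. Our lower bounds concern one-step backups shared by all states, and unstable readouts such as quantiles are covered only by Proposition 5. The rate in $k$ in Theorem 11 is inherited from general non-expansive stochastic approximation, and we do not claim that it is optimal.

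## Appendix A. Proofs of Section 4

### A.1 Proof of Proposition 3

Label the states $\pm$ by their centered rewards $\pm\frac12$, so that $v_+-v_-=1$. At a fixed point, $p_\pm=uL^{\mathrm C}_{\pm1/2}$ with $u:=(p_++p_-)/2$. Let $X\sim u$, let $B$ be independent and uniform on $\{\pm\frac12\}$, and put $Y:=X+B$. Let $\bar Y$ be $Y$ clipped to $[\theta_1,\theta_d]$.

Splitting a point between its neighbors preserves the expectation of every function $f$ that is affine on each interval $[\theta_k,\theta_{k+1}]$. For such $f$, the fixed-point equation gives
$$\mathbb Ef(X)=\mathbb Ef(\bar Y). \tag{8}$$
Taking $f(x)=x$ shows that $\mathbb E(Y-\theta_d)_+=\mathbb E(\theta_1-Y)_+=:\Lambda$. Upper clipping requires $B=\frac12$, and lower clipping requires $B=-\frac12$. Hence $m(p_\pm)=\mathbb EX\pm(\frac12-2\Lambda)$, and $\operatorname{sp}(m(p)-v)=4\Lambda$.

Now take $f(x)=(x-\theta_k)_+$ for any $k$. Since $f(\bar Y)=(Y-\theta_k)_+-(Y-\theta_d)_+$, equation (8) gives
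$$\Lambda=\mathbb E\bigl[(Y-\theta_k)_+-(X-\theta_k)_+\bigr]=\tfrac12\,\mathbb E\bigl(\tfrac12-|X-\theta_k|\bigr)_+,$$
where the second equality averages over $B$. Some atom has mass at least $1/d$, so $\Lambda\ge1/(4d)$.

The interval $[-M,M]$ is covered by $\lceil8M\rceil\le9M$ intervals of length $\frac14$. One of them has mass at least $1/(9M)$, and choosing $\theta_k$ in it gives $\Lambda\ge1/(72M)$. ∎

### A.2 Proof of Theorem 4

For a polynomial $c(z)=\sum_kc_kz^k$, let $\|c\|:=\sum_k2^k|c_k|$. This norm is submultiplicative. Given $L$ and $\tau\ge2$, define the stochastic matrices
$$K:=L_{1/2},\qquad A:=\frac2\tau K\Bigl(I-\bigl(1-\tfrac2\tau\bigr)K\Bigr)^{-1}=\sum_{t\ge1}\frac2\tau\Bigl(1-\frac2\tau\Bigr)^{t-1}K^t.$$
The proof uses two lemmas.

**Lemma 12.** *Let $c$ be a real polynomial of degree at most $d-1$ with $c(1)>0$. There are a process in $\mathfrak M_\tau$ on the states $\{0,\dots,d,+,-\}$, with $\mu_{\min}\ge1/(2\tau(d+2))$, and a number $\omega\ge1/(2\|c\|)$, such that every $p\in\operatorname{fix}(\mathcal G^L)$ satisfies*
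$$p_+-p_-=\omega\,p_0(A-I)c(A)K,\qquad v_+-v_-=\omega\,c(1)\,\tau/4.$$

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_d$ be the unit vectors indexed by $\{0,\dots,d\}$, and put
$$\sigma:=\sum_{k=0}^{d-1}2^kc_k(\mathbf e_{k+1}-\mathbf e_k).$$
This vector is nonzero and sums to zero. Its positive and negative parts $\sigma^\pm$ therefore have a common mass $s$ with $0<s\le\|c\|$. Set $\omega:=1/(2s)$, and define the transitions as follows, adding probabilities when destinations coincide.

- State $0$ stays with probability $1-1/\tau$. Otherwise it moves to one of the other $d+2$ states, chosen uniformly.
- State $k\in\{1,\dots,d\}$ moves to $0$ and to $k-1$ with probability $1/\tau$ each. Otherwise it stays.
- State $\pm$ moves to $0$ with probability $\frac12$. Otherwise it moves to a draw from $\sigma^\pm/s$.

The chain is irreducible and aperiodic. Every row gives state $0$ probability at least $1/\tau$, so $\delta(P)\le1-1/\tau$ and $\tau(P)\le\tau$. Balancing the flows out of and into state $0$ gives $\mu_0/\tau\ge(1-\mu_0)/\tau$. Thus $\mu_0\ge\frac12$, and every other state has stationary mass at least $\mu_0/(\tau(d+2))$.

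Give state $0$ the reward $1-1/(2\mu_0)\in[0,\frac12]$, and give all other states the reward $1$. The gain is then exactly $\frac12$. Hence every state other than $0$ has centered reward $\frac12$ and applies the matrix $K$.

For $1\le k\le d$, the fixed-point equation is
$$p_k=\Bigl(\tfrac1\tau p_0+\tfrac1\tau p_{k-1}+\bigl(1-\tfrac2\tau\bigr)p_k\Bigr)K.$$
Solving it for $p_k$, and solving the Poisson equation for $v_k$, gives
$$p_k=\tfrac12(p_0+p_{k-1})A,\qquad v_k=\tfrac\tau4+\tfrac12(v_0+v_{k-1}).$$
By induction, for $0\le k\le d-1$,
$$p_{k+1}-p_k=2^{-k}p_0(A-I)A^k,\qquad v_{k+1}-v_k=2^{-k}\tau/4.$$
Subtracting the equations at the states $+$ and $-$ gives $p_+-p_-=\omega\sum_k\sigma_kp_kK$ and $v_+-v_-=\omega\sum_k\sigma_kv_k$. Substituting the definition of $\sigma$ proves the lemma. ∎

**Lemma 13.** *For every $d\times d$ stochastic matrix $A$ and integer $T\ge1$, there is a real polynomial $c$ of degree at most $d-1$ such that*
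$$c(1)=T,\qquad(A-I)c(A)=A^T-I,\qquad\|c\|\le T\exp_{d-1}\bigl(3(T-1)\bigr).$$

*Proof.* Let $\chi$ be the characteristic polynomial of $A$, and let $c$ be the remainder of $\sum_{t=0}^{T-1}z^t$ modulo $\chi$. The first two claims follow from $\chi(1)=0$ and $\chi(A)=0$.

The roots $\lambda_1,\dots,\lambda_d$ of $\chi$ lie in the closed unit disk. Put $\chi_j(z):=\prod_{l\le j}(z-\lambda_l)$, so that $\chi_0=1$, $\chi_d=\chi$ and $\|\chi_j\|\le3^j$. Write the remainder of $z^t$ as $\sum_{j<d}h_{t,j}\chi_j$. The identity $z\chi_j=\chi_{j+1}+\lambda_{j+1}\chi_j$ gives
$$h_{t+1,j}=h_{t,j-1}+\lambda_{j+1}h_{t,j},\qquad h_{0,j}=\mathbf 1\{j=0\},\qquad h_{t,-1}=0.$$
By Pascal's rule, $|h_{t,j}|\le\binom tj\le t^j/j!$. The remainder of $z^t$ thus has norm at most $\exp_{d-1}(3t)$. Summing over $t<T$ proves the last claim. ∎

*Proof of Theorem 4.* Let $T:=\lfloor16M/\tau\rfloor+1$, so that $2M\le T\tau/8$ and $3(T-1)\le48M/\tau$. Apply Lemma 12 to the polynomial from Lemma 13. Then
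$$\operatorname{TV}(p_+,p_-)=\omega\operatorname{TV}(p_0A^TK,\,p_0K)\le\omega,\qquad v_+-v_-=\omega T\tau/4.$$
Consequently,
$$v_+-v_--2M\operatorname{TV}(p_+,p_-)\ge\frac{\omega T\tau}8\ge\frac{T\tau}{16\|c\|}\ge\frac\tau{16\exp_{d-1}(48M/\tau)}.\qquad∎$$

### A.3 Proof of Proposition 5

The powers of $A$ are bounded, so $1$ is a simple root of its minimal polynomial. Up to sign, that polynomial is $(z-1)c(z)$ with $c$ real, $\deg c\le d-1$ and $c(1)>0$. Since $(A-I)c(A)=0$, Lemma 12 gives the first claim.

For the categorical backup, $K$ is upper triangular. Its diagonal entries are $l_k=(1-1/(2w_k))_+$ for $k<d$, followed by $1$. The corresponding eigenvalues $\lambda_k\in[0,1)$ of $A$ satisfy
$$\frac1{1-\lambda_k}=1+\frac{2l_k}{\tau(1-l_k)}\le1+\frac{4w_k}\tau,\qquad k<d.$$
Take $c(z):=\prod_{k<d}(z-\lambda_k)$. Then $(A-I)c(A)=0$ and $\|c\|\le3^{d-1}$, so Lemma 12 gives $p_+=p_-$ and
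$$v_+-v_-\ge\frac\tau8\prod_{k<d}\Bigl(3+\frac{12w_k}\tau\Bigr)^{-1}.$$
The AM–GM inequality and $\sum_kw_k\le2M$ complete the proof. ∎

## Appendix B. Proofs of Section 5

Throughout, $L$ is the guarded backup and $\kappa:=3-2/n$.

**Lemma 14.** *The row $L_b(x,\cdot)$ is stochastically nondecreasing in $x\in\bar\Theta$ and in $b\in[-1,1]$. Its mean is*
$$x+b-\kappa\mathbf 1\{x=y_n^+\}+\kappa\mathbf 1\{x=y_n^-\}. \tag{9}$$

*Proof.* For a core atom, $x+b$ lies in $[y_1^-,y_1^+]$, so the projection preserves its mean. From $y_j^+$, the mean displacement in (4) is
$$-\frac{1-b}D\Bigl(D+\frac{(j-1)D}n\Bigr)-\frac{1+b}D\cdot\frac{(j-1)D}n+\frac{q_jD}n=b-\frac{n+2j-2}n+\frac{q_jD}n.$$
This equals $b$ for $j<n$ and $b-\kappa$ for $j=n$. Reflection gives the formula for the lower guard atoms.

The law $\Pi_{\mathrm C}^{\bar\Theta}\delta_z$ is stochastically nondecreasing in $z$. In (4), increasing $b$ moves mass from $\theta_d$ up to $y_1^+$. In the reflected row, it moves mass from $y_1^-$ up to $\theta_1$. This proves monotonicity in $b$, and monotonicity in $x$ within the core. By reflection, two comparisons of adjacent atoms remain.

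First compare $\theta_d$ with $y_1^+$. The row of $\theta_d$ has no mass above $y_1^+$ and at most $1/D$ on it. The row of $y_1^+$ has no mass below $\theta_d$ and at least $1-2/D\ge1/D$ at or above $y_1^+$. The second row therefore dominates the first.

Next compare $y_j^+$ with $y_{j+1}^+$. Their rows share the first two terms of (4). The remaining mass lies at or below $y_{j+1}^+$ in the first row, and at or above it in the second. ∎

### B.1 Proof of Proposition 7

Index the atoms of $\bar\Theta$ in increasing order, with gaps $w_k$ and unit vectors $\mathbf e_k$. Put
$$f_k:=\bar F_k(u)-\bar F_k(u'),\qquad J_{kl}:=\bar F_l(\mathbf e_{k+1}L_b)-\bar F_l(\mathbf e_kL_b).$$
Summation by parts gives $u-u'=\sum_kf_k(\mathbf e_{k+1}-\mathbf e_k)$. Hence $\bar F_l(uL_b)-\bar F_l(u'L_b)=\sum_kJ_{kl}f_k$.

Lemma 14 gives $J_{kl}\ge0$, and telescoping gives $\sum_kJ_{kl}\le1$. By (2), $\sum_lw_lJ_{kl}$ is the difference between the means of two adjacent rows. By (9), it is at most $w_k$. Cauchy–Schwarz now yields
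$$\ell_{\mathrm C}(uL_b,u'L_b)^2\le\sum_lw_l\sum_kJ_{kl}f_k^2\le\sum_kw_kf_k^2=\ell_{\mathrm C}(u,u')^2.$$

For $b\ge b'$, put $f'_l:=\bar F_l(u'L_b)-\bar F_l(u'L_{b'})$. Lemma 14 gives $f'_l\ge0$ and $\sum_lw_lf'_l=b-b'$. Thus $f'_l\le(b-b')/\varsigma$, and $\sum_lw_l(f'_l)^2\le(b-b')^2/\varsigma$. The case $b<b'$ is symmetric. The triangle inequality proves the stated bound, and averaging over transitions gives the claim for $\mathcal G_g^L$. ∎

### B.2 Proof of Theorem 8

**Lemma 15.** *If $x=\lambda Px+y$ with $\lambda\in[0,1]$, then $\operatorname{sp}(x)\le\tau(P)\operatorname{sp}(y)$.*

*Proof.* Iterating gives $x=\sum_{t<T}\lambda^tP^ty+\lambda^TP^Tx$. Hence $\operatorname{sp}(x)\le\tau(P)\operatorname{sp}(y)+\delta(P^T)\operatorname{sp}(x)$. Let $T\to\infty$. ∎

*Proof of Theorem 8.* Put $p':=\mathcal G_g^L(p)$ and $\ell:=\ell_{\mathrm C,\infty}(p,p')$. Let $x_j^\pm\in\mathbb R^{\mathcal S}$ be the vector of masses that $p$ assigns to $y_j^\pm$.

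**The means.** By (9),
$$m(p')=r-g\mathbf 1+Pm(p)-\kappa P(x_n^+-x_n^-).$$
The error $\varepsilon:=m(p)-v$ therefore satisfies
$$\varepsilon=P\varepsilon+(\bar r-g)\mathbf 1-\kappa P(x_n^+-x_n^-)+m(p)-m(p').$$
Cauchy–Schwarz in (2) gives $\|m(p)-m(p')\|_\infty\le\sqrt W\ell$. Constant vectors have zero span, so Lemma 15 yields
$$\operatorname{sp}(\varepsilon)\le\tau\Bigl(\kappa\operatorname{sp}(x_n^+)+\kappa\operatorname{sp}(x_n^-)+2\sqrt W\ell\Bigr). \tag{10}$$

**The guard masses.** The two sides are symmetric, so we treat the upper side and omit the superscript. Every gap adjacent to a guard atom has length at least $D/n\ge3$. The difference between the masses of $p_i$ and $p_i'$ on that atom is a signed sum of the tail differences on these at most two gaps. By (2), its absolute value is at most $\sqrt{2/3}\,\ell\le\ell$.

Any atom other than $y_1$ moves to $y_1$ with probability at most $2/D$. The atom $y_1$ is left with probability at most $(n+2)/D$. For every law $u$ and every $b$, it follows that
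$$-\frac{n+2}D\le(uL_b)(y_1)-u(y_1)\le\frac2D.$$
Averaging over transitions gives $\operatorname{sp}(x_1-Px_1)\le(n+4)/D+2\ell$.

For $j\ge2$, the atom $y_j$ receives mass only from itself and from $y_{j-1}$, with probabilities that do not depend on $b$. Therefore
$$x_j=\Bigl(1-\frac2D-q_j\Bigr)Px_j+q_{j-1}Px_{j-1}+\xi_j,\qquad\|\xi_j\|_\infty\le\ell.$$
Lemma 15 now gives
$$\operatorname{sp}(x_1)\le\frac{\tau(n+4)}D+2\tau\ell,\qquad\operatorname{sp}(x_j)\le\tau q_{j-1}\operatorname{sp}(x_{j-1})+2\tau\ell.$$
If $D\ge6n\tau$, then $\tau q_j\le\frac12$ for all $j$. Under this condition, or whenever $\ell=0$, unrolling the recursion gives
$$\operatorname{sp}(x_n)\le\Bigl(\frac\tau D\Bigr)^n(n+4)\prod_{j=1}^{n-1}(n+2j-2)+4\tau\ell. \tag{11}$$

**The constant.** We claim that
$$\kappa(n+4)\prod_{j=1}^{n-1}(n+2j-2)\le\tfrac52(2n)^n.$$
For $n=1$, both sides equal $5$. For $n\ge2$, AM–GM bounds the product by $(2n-2)^{n-1}\le\frac12(2n)^{n-1}$, and $\kappa(n+4)\le9n$, which proves the claim. Substituting (11) into (10) and using $\kappa\le3$ in the residual term proves (5) and (6). ∎

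### B.3 Proof of Proposition 9

The two backups have the same row at every atom $x$ with $|x|\le M-1$. They move such an atom by at most $1+h$. By induction, their iterates from $p^0$ coincide for all $t\le t_0:=1+\lfloor(M-1)/(1+h)\rfloor$. The terms with $t>t_0$ have total weight $\gamma^{t_0}\le\gamma^{(M-1)/(1+h)}$. ∎

### B.4 Proof of Theorem 10

The lower bound in (1) follows from Theorem 4, because $\exp_N(x)$ increases with $N$. For the upper bound, write $\mathcal E:=\mathcal E(M,d,\tau)$. A backup on one atom has error $\operatorname{sp}(v)$, which is at most $\tau$ by Lemma 15. Thus $\mathcal E\le\tau$. We next show that
$$\mathcal E\le10\tau(4n\tau/M)^n,\qquad1\le n\le d-1. \tag{12}$$
If $n>M/6$, then $4n\tau/M>1$, and the one-atom backup already gives (12).

Otherwise, take the guarded backup $L$ with core $\{0\}$ and $D:=M/2\ge3n$. For $b\ge0$, the matrix $L_b$ never moves mass out of $\{0,y_1^+,\dots,y_n^+\}\subset[0,M)$. Let $L'_b$ be the restriction of $L_{(1+b)/2}$ to these $n+1$ atoms, and relocate each atom $y$ to $2y-M\in[-M,M)$. Relocation multiplies all Cramér distances by $\sqrt2$, so $L'$ is non-expansive by Proposition 7.

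Pad a fixed point of $\mathcal G^{L'}$ with zeros on the lower guard atoms. The result is a fixed point of $\mathcal G_0^L$ for the process with rewards $(1+R_{ij}-\bar r)/2\in[0,1]$, whose bias is $v/2$. By (5), its means on the original atoms are within $5\tau(4n\tau/M)^n$ of $v/2$ in span. Relocation doubles these means up to a constant, which proves (12).

Put $x:=M/(22\tau)$. Since $n^n\le e^nn!$ and $4e<11$, inequality (12) gives $\mathcal E\,x^n/n!\le10\tau\,2^{-n}$. Summing over $1\le n\le d-1$ and adding $\mathcal E\le\tau$ yields $\mathcal E\exp_{d-1}(x)\le11\tau$. The best of the finitely many backups just constructed achieves this bound.

The two displayed regimes follow from (1), (12) and three elementary estimates. For $1\le N\le y$,
$$\exp_N(y)\le(y/N)^N\sum_{j\le N}\frac{N^j}{j!}\le(ey/N)^N.$$
For all $N$, we have $\exp_N(y)\le e^y$. For $N\ge2y$, Markov's inequality for a Poisson variable of mean $y$ gives $\exp_N(y)\ge e^y/2$. ∎

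## Appendix C. Proofs of Section 6

We use the following case of [14, Theorems 2.6 and 3.1]. Let $(Y_k)$ be a finite, irreducible and aperiodic Markov chain. Let each map $H(\cdot,y)$ be non-expansive on a finite-dimensional normed space, and suppose that their stationary average $\bar H$ has a fixed point. Let $\alpha_k=(k+2)^{-a}$ with $\frac45<a<1$. Then the recursion $z_{k+1}=z_k+\alpha_k(H(z_k,Y_k)-z_k)$ converges almost surely to a possibly random fixed point of $\bar H$, and
$$\mathbb E\|z_k-\bar H(z_k)\|=O\bigl(k^{-(1-a)/2}\bigr). \tag{13}$$

### C.1 Proof of Theorem 11

We follow the reduction in [1]. The transitions $(Y_k)$ form a finite, irreducible and aperiodic chain on the triples of positive probability. In the tail coordinates of (2), $\ell_{\mathrm C}$ is a weighted Euclidean distance and the simplex is compact and convex.

For constant $g$, take $z=p$ with the metric $\ell_{\mathrm C,\infty}$ and the sample map $H_g$. For an estimated gain, take $z=(p,g)$ with the metric $\ell_{\mathrm C,\infty}(p,p')+\varsigma^{-1/2}|g-g'|$. Its sample map at $y=(s,r,s')$ is $(p,g)\mapsto(H_g(p,y),r)$. Both sample maps are non-expansive by Proposition 7.

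Extend these maps to the ambient space by first projecting each block onto the simplex in $\ell_{\mathrm C}$ and clipping $g$ to $[0,1]$. Both operations are non-expansive. The extension changes neither the iterates nor the fixed points of the averaged map, since all values remain in the original convex domain.

Block $i$ of the averaged map is $(1-\mu_i)p_i+\mu_i\mathcal G_g^L(p)_i$. Its gain coordinate, when present, is $\bar r$. Its fixed points are therefore those of $\mathcal G^L_{g_0}$ in the first case, and the pairs $(p,\bar r)$ with $p\in\operatorname{fix}(\mathcal G^L)$ in the second. Both sets are nonempty. The cited result gives almost sure convergence, and Theorem 8 shows that the limit satisfies (5).

In both cases,
$$\mu_{\min}\,\ell_{\mathrm C,\infty}\bigl(p_k,\mathcal G^L_{g_k}(p_k)\bigr)\le\|z_k-\bar H(z_k)\|.$$
Apply (6) with $g=g_k$, take expectations, and use (13). ∎
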